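\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Fit}{\mathrm{Fit}}

\title{The Price of Truthful Feedback:\\ Auctions on Learned Values without Realizability}
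\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller can spare its customers from bidding by fitting a value model to each customer's feedback and running a second-price auction on the predictions. The known incentive guarantees for such auctions assume that the models converge to the true values. We remove this assumption. For arbitrary value functions and independent requests, we give a learner under which lying gains $O(H\log\log H/\log H)$ over $H$ periods. Its welfare regret against the best models in a given finite class is $\tilde O(H^{2/3+\alpha})$, for any fixed $\alpha>0$. The incentive bound is optimal up to the factor $\log\log H$. When production costs depend on the request, every per-agent learner trained on exploration feedback either has linear welfare regret or lets an agent gain $\Omega(H/\log H)$, even for linear models with $O(\log H)$ features. Reaching a per-period gain of $\epsilon$ therefore takes $2^{\tilde\Theta(1/\epsilon)}$ periods, whereas polynomially many suffice if the model is well specified or the agents' feedback is pooled. For correlated requests we again obtain a vanishing gain, and we show that no payment rule gives polynomial rates, even with zero costs. Finally, any per-agent learner with low regret and vanishing gain must also learn sparse parities with noise.
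\end{abstract}

\section{Introduction}

A user who requests a generated image or text usually finds out what it is worth only after receiving it. Robertson and Koyejo \cite{rk} proposed an auction for such goods in which nobody bids. The seller occasionally serves a user for free and asks whether the result was worth more than a random reference amount. It fits a value model to each user's answers, and the models bid in a second-price auction. If the models converge to the users' true expected values, lying gains $o(H)$ over $H$ periods. For well-specified linear values the gain is $\tilde O(H^{2/3})$.

A person's value, as a function of a free-form prompt, is unlikely to belong to any class that the seller can learn. When it does not, the guarantee fails. Suppose that a user's request $w$ is uniform on $\{0,\frac12,1\}$, that the middle request is worth $1$ and the others $0$, and that a rival has constant value $\frac25$. Least squares converges to the constant $\frac13$, so in the limit the honest user wins nothing. By answering as though the value were $w$, the user wins the two larger requests and earns $\frac1{15}$ per period. The user profits by lying to compensate for the learner.

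A richer model class repairs this example, but it also gives a liar more models to aim for. This paper asks whether \emph{any} learner makes honest feedback nearly optimal without assumptions on values, and at what rate. We call a mechanism \emph{local} if it computes each agent's bid from the requests and that agent's own exploration feedback. Our results are as follows.

\begin{enumerate}
\item \textbf{Truthfulness for arbitrary values.} With independent requests, there is a local mechanism in which lying gains $O(H\log\log H/\log H)$, whatever the other agents report. Its welfare regret against the best models in a finite class is $\tilde O(H^{2/3+\alpha})$. With arbitrarily correlated requests and values, the gain and the welfare regret are $O(H\sqrt{\log\log H/\log H})$ (Theorem \ref{thm:upper}).

\item \textbf{A matching lower bound.} With independent requests and request-dependent production costs, every local mechanism with small welfare regret allows a gain of $\Omega(H/\log H)$ (Theorem \ref{thm:lower}). For accurate learners the same bound holds at zero cost when two agents value the same item. In that setting, arbitrary payment rules cannot bring both the gain and the welfare regret below order $H/\log^2H$ (Theorem \ref{thm:robust}).

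\item \textbf{The cost of learning values separately.} A local mechanism with small regret and per-period gain $\epsilon$ learns noisy parities of size $\Omega(1/\epsilon)$ (Corollary \ref{cor:parity}). In contrast, a standard mechanism that pools the feedback has gain and welfare regret $\tilde O(H^{2/3})$ (Proposition \ref{prop:pool}). Predicting values first and auctioning afterwards is thus exponentially more expensive than learning the allocation directly.
\end{enumerate}

The upper bound has to overcome a circularity. The honest model must do as well as every model that a lie could produce, yet a learner that competes with a set of models at all prices generally outputs something outside that set. We use the fact that each report is one bit, so $m$ reports can produce at most $2^m$ models. A learner with somewhat more reports can compete with all of them. We stack $L$ such learners and deploy a random one. The liar is then at most one level ahead, and this advantage telescopes to $O(1/L)$.

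The lower bound shows that such a hierarchy cannot be short. Suppose a learner serves two value functions well. If it is truthful, it must also serve well the function that follows one of them on half of the requests and the other on the rest. Otherwise an agent who can afford only one half would imitate the corresponding function. After $O(\log H)$ such steps the learner would have to predict a random function at unseen points.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:prelim} sets up the model. Section \ref{sec:mech} describes the mechanism. Section \ref{sec:analysis} states the results with proof sketches, and Appendix \ref{app:proofs} contains the complete proofs.

\section{Related work}\label{sec:related}

\subsection{Mechanisms that learn values from feedback}

Nazerzadeh, Saberi and Vohra \cite{nsv} introduced asymptotically truthful auctions driven by reports made after allocation. Robertson and Koyejo \cite{rk} added contexts, one-bit reports and per-period second prices, and we use their protocol. Kandasamy et al.\ \cite{kgjs} obtain $\tilde O(H^{2/3})$ rates for learning the VCG mechanism over finitely many allocations, and Landolt et al.\ \cite{landolt} combine VCG with preference queries. In \cite{bss,dk,cfz} the agents bid and the platform observes the outcomes itself. In all of these works the unknown values can be estimated consistently. We study what happens when they cannot. Table \ref{tab:compare} compares the guarantees.

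\subsection{Strategic labels}

Strategyproof regression \cite{dfp,hpmtc} concerns agents who share one model and care about a loss known to the designer. Eliaz and Spiegler \cite{es} show that model selection can reward an agent for misreporting personal characteristics, even when the statistician shares the agent's goal. Our agents have separate models, and the loss that each cares about is set by prices that its learner does not see. McMahan and Muralidharan \cite{mm} study when calibrated predictions make an auction efficient, without strategic labels.

\subsection{Predicting for many decisions}

An omnipredictor \cite{omni} competes with a fixed class under many losses at once. Omnipredictors can be built from predictions whose errors are uncorrelated with suitable tests \cite{hkrr,lossoi}, and Okoroafor, Kleinberg and Kim \cite{okk} learn them at nearly the optimal rate. Our subroutine $\Fit$ is a variant of their algorithm and of defensive forecasting \cite{vts}. Our passage from tests to utilities follows \cite{lossoi}. Truthfulness asks for more, since the learner must compete with its own range. The idea that most levels of a hierarchy resemble the next level comes from strong regularity lemmas \cite{afks} and was applied to multicalibration in \cite{bghkn}. Lemma \ref{lem:shared} is an argument of that kind.

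\begin{table}[ht]
\centering\small
\caption{Gain from lying, for a fixed number of agents. The lower bounds concern local mechanisms, and the one for independent requests uses production costs.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Work & Values & Upper bound & Lower bound\\
\midrule
Nazerzadeh et al.\ \cite{nsv} & consistently estimable & $o(H)$ & \\
Kandasamy et al.\ \cite{kgjs} & finite table & $\tilde O(H^{2/3})$ & \\
Robertson and Koyejo \cite{rk} & well-specified linear & $\tilde O(H^{2/3})$ & \\
Here, independent requests & arbitrary & $O(H\log\log H/\log H)$ & $\Omega(H/\log H)$\\
Here, shared requests & arbitrary & $O(H\sqrt{\log\log H/\log H})$ & $\Omega(H/\log H)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\textbf{Problem setting:} There are $n$ agents, a known horizon $H$ and a countable set $\cW$ of requests. Appendix \ref{app:notation} lists the notation. Period $t$ proceeds as follows.
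\begin{enumerate}
\item A profile $(w_{it},u_{it})_{i\in[n]}$ of requests in $\cW$ and values in $[0,1]$ is drawn from a fixed unknown distribution, independently of the past. The seller sees the requests.
\item The seller serves at most one agent $i$, at production cost $\kappa_i(w_{it})$. That agent receives value $u_{it}$ and may be charged.
\item The seller may name a number $c$ and receive a private one-bit report $r$ from the served agent. The agent is \emph{truthful} if it always reports $r=\I(u_{it}\ge c)$.
\end{enumerate}
Let $\mu_i(w)=\E[u_{it}\mid w_{it}=w]$. We make no assumption on these functions. As observed in \cite{rk}, if $c$ is uniform on $[0,1]$ then a truthful report has conditional mean $\mu_i(w_{it})$.

\begin{assumption}\label{ass:regimes}
One of the following holds, and the seller knows which. Requests are \emph{independent} if the pairs $(w_{it},u_{it})$ are independent across agents. Requests are \emph{shared} if $w_{1t}=\dots=w_{nt}$, in which case the values may be arbitrarily correlated.
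\end{assumption}

The first case corresponds to \cite{rk}. The second covers every joint distribution, since we may regard the whole profile of requests as one shared request.

Let $k=\lceil\log_2(16H)\rceil$, $q=2^k$ and $G=\{0,1/q,\dots,1\}$. The seller has a finite \emph{reference class} $\cF$ of functions $\cW\to G$. It contains all constant functions and the costs $\kappa_i$, which may be zero. We write $d=\ln|\cF|$. For example, a parametric model stored in $N$ bits and rounded to $G$ has $d=O(N+\log H)$. An \emph{instance} consists of a distribution of profiles and costs in $\cF$.

Given bids $b\in[0,1]^n$, the \emph{second-price auction} assigns scores $s_i=b_i-\kappa_i(w_i)$. It serves the agent with the highest positive score, if there is one, and breaks ties toward the lowest index. Let $x_i(b)\in\{0,1\}$ indicate that $i$ is served. The winner pays $p_i=\kappa_i(w_i)+\max(0,\max_{j\ne i}s_j)$. For all bid vectors $b,b'$,
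\begin{gather}
(b_i-p_i)\big(x_i(b_i',b_{-i})-x_i(b)\big)\le0,\qquad (b_i-p_i)\,x_i(b)\ge0,\label{eq:ic}\\
\sum_i\big(b_i-\kappa_i(w_i)\big)\big(x_i(b')-x_i(b)\big)\le0.\label{eq:eff}
\end{gather}

\begin{definition}\label{def:local}
A \emph{local mechanism} has a private random seed, whose law does not depend on the instance. The seed determines a schedule $e_1,\dots,e_H\in\{0,\dots,n\}$. If $e_t=i\ge1$, then $t$ is an \emph{exploration period}, in which agent $i$ is served for free and reports against a uniform $c$. If $e_t=0$, the second-price auction is run on bids $b_{it}\in[0,1]$. The bid $b_{it}$ is any function of the seed, all requests so far, and the pairs $(c,r)$ from agent $i$'s past exploration periods.
\end{definition}

This covers the $\epsilon$-greedy mechanism of \cite{rk} with any exploration rate and any learner trained on the exploration data. The learner may be randomized, computationally unbounded, and free to output models outside $\cF$.

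\begin{definition}
An agent's utility is its total value received minus its total payment. The \emph{gain from lying} on an instance is the largest increase in expected utility that one agent can obtain by deviating from truthful reporting while the others are truthful.
\end{definition}

\begin{definition}
Welfare is value delivered minus production cost. The \emph{welfare regret} is the expected welfare of $H$ second-price auctions with bids $g_i(w_{it})$, maximized over $g\in\cF^n$, minus that of the mechanism under truthful reports. The \emph{revenue regret} is the expected revenue of $H$ second-price auctions with bids $\mu_i(w_{it})$ minus that of the mechanism under truthful reports, both net of production costs.
\end{definition}

If every $\mu_i$ lies in $\cF$ and costs are zero, these are the benchmarks of \cite{rk}. We measure misspecification by $\rho_i=\min_{g\in\cF}\E|\mu_i(w_{it})-g(w_{it})|$.

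\section{The proposed mechanism}\label{sec:mech}

A \emph{model} $f$ maps each request to a distribution on $G$. Members of $\cF$ are deterministic models. A \emph{test} is a function $T:\cW\times G\to[-1,1]$. For an agent with request $w$ and mean value $\mu(w)$, the error of $f$ on a finite family of tests is
\[
\err(f,\cT)=\max_{T\in\cT}\big|\E[T(w,B)(\mu(w)-B)]\big|,\qquad B\sim f(w).
\]
The mechanism uses a deterministic subroutine $\Fit$, given by Lemma \ref{lem:fit}. It takes two test families and a list of requests with reports, and returns a model that has small error on both families if the reports are truthful. The first family is always the set $\cB$ of \emph{base tests}
\[
b,\qquad \I\big(b>\kappa(w)+\gamma\big),\qquad \I\big(g(w)>\kappa(w)+\gamma\big)\qquad(g,\kappa\in\cF,\ \gamma\in G).
\]

Fix a number of levels $L\ge2$. Let $R=L^2$ for independent requests and $R=nL^2$ for shared requests, and set
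\[
\delta=(d/H)^{1/3},\qquad m_l=\lceil\delta H\rceil R^l\quad(l=0,\dots,L).
\]
Agent $i$ receives $L+1$ disjoint blocks of exploration periods, and block $l$ has length $m_l$. Its level-$l$ model is the output of $\Fit$ on block $l$, with the families $\cB$ and $\cT_i^l$. The \emph{reachable set} $\cR_i^l$ consists of the outputs of this call as the reports range over $\{0,1\}^{m_l}$, with the requests held fixed. We put $\cT_i^0=\cB$. For $l\ge1$ the \emph{audit tests} $\cT_i^l$ are the following functions of $w$.
\begin{itemize}
\item For independent requests, they are $\Pr_{b'\sim h(w)}[b'>\kappa(w)+\gamma]$ for $h\in\cR_i^{l-1}$, $\kappa\in\cF$ and $\gamma\in G$.
\item For shared requests, they are of two kinds. The first is the mean of $h(w)$, for $h\in\cR_i^{l-1}$. The second is the probability that $i$ wins at $w$ when the bids are drawn independently from $h_1(w),\dots,h_n(w)$. Here each $h_j$ ranges over $\cR_j^{l-1}\cup\cF$ and the costs range over $\cF^n$.
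\end{itemize}

\begin{algorithm}[ht]
\caption{Audited feedback mechanism}\label{alg:main}
\For{$l=0,\dots,L$}{
 \For{$i=1,\dots,n$}{
  serve $i$ for free for $m_l$ periods, collecting reports against uniform $c$\;
  compute the level-$l$ model of $i$ and the reachable set $\cR_i^l$\;
 }
}
\eIf{requests are independent}{draw $\ell_1,\dots,\ell_n$ independently and uniformly from $\{1,\dots,L\}$\;}{draw one level $\ell_1=\dots=\ell_n$ uniformly from $\{0,\dots,L-1\}$\;}
\For{each remaining period $t$}{
 draw each $b_{it}$ independently from the level-$\ell_i$ model of $i$ at $w_{it}$\;
 run the second-price auction on these bids\;
}
\end{algorithm}

By induction on $l$, the families $\cT_i^l$ and the sets $\cR_i^l$ depend on requests only. Hence Algorithm \ref{alg:main} is local, and whatever agent $i$ reports, its level-$l$ model lies in the same set $\cR_i^l$ of at most $2^{m_l}$ models.

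\section{Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:upper}
Suppose $6nR^L\delta\le1$, and let $Q=9nR^L\delta H$. On every instance, Algorithm \ref{alg:main} has the following guarantees.
\begin{enumerate}
\item With independent requests, the gain from lying is at most $9H/L$ and the welfare regret is at most $Q$. A truthful agent $i$ has expected utility at least $(R^L\,\E u_{i1}-12)\,\delta H$.
\item With shared requests, the gain from lying is at most $18H/\sqrt L$ and the welfare regret is at most $Q+18nH/\sqrt L$. A truthful agent has expected utility at least $-9H/\sqrt L$.
\item In both cases, a truthful agent's bids satisfy $\E|b_{it}-\mu_i(w_{it})|\le36\delta+2\rho_i$, and the revenue regret is at most $Q+2H\sum_i\rho_i$.
\end{enumerate}
The bounds on an agent's gain and utility hold whatever reporting strategies the other agents use.
\end{theorem}

To read off rates, fix $\alpha\in(0,1/3)$, assume $6nd^{1/3}\le H^{1/3-\alpha}$, and take the largest $L$ with $R^L\le H^\alpha$. For independent requests, $L=\Theta(\log H/\log\log H)$, so
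\[
\text{gain from lying}=O\Big(\frac{H\log\log H}{\log H}\Big),\qquad
\text{welfare regret}=O\big(nd^{1/3}H^{2/3+\alpha}\big).
\]
Neither bound depends on the misspecification. Any truthful agent with positive mean value has nonnegative expected utility for large $H$. For shared requests and fixed $n$, $L$ has the same order.

The proof rests on three lemmas.

\begin{lemma}\label{lem:fit}
There is a deterministic procedure $\Fit$ with the following property. Let $\cT_0,\cT_1$ be fixed, finite, nonempty test families. Given $m\le q$ i.i.d.\ pairs $(w,r)\in\cW\times\{0,1\}$ with $\E[r\mid w]=\mu(w)$, it returns a model $f$ such that
\[
\E\,\err(f,\cT_a)\le6\sqrt{\ln(4|\cT_a|)/m}\qquad\text{for } a=0,1.
\]
\end{lemma}

Let $f_i^l$ be the level-$l$ model of agent $i$ when it reports truthfully, and write
\[
\beta_i^l=\err(f_i^l,\cB),\qquad\tau_i^l=\err(f_i^l,\cT_i^l).
\]
Counting tests in Lemma \ref{lem:fit} gives $\E\beta_i^l\le12\delta$ and $\E\tau_i^l\le6/L$.

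\begin{lemma}\label{lem:indep}
Let requests be independent. Fix the exploration data and any models for the agents other than $i$. Let $U(h)$ be the expected utility of $i$ in one auction when model $h$ bids for it. Then
\[
\sum_{l=1}^L\Big(\max_{h\in\cR_i^l}U(h)-U(f_i^l)\Big)\le2+\sum_{l=1}^L(\beta_i^l+\tau_i^l).
\]
\end{lemma}

\begin{proof}[Proof sketch]
The tests let us treat the honest bid as though it were the true value. Since the second-price auction is truthful, $f_i^l$ is then nearly as good as every model in $\cR_i^{l-1}$. The sum telescopes.
\end{proof}

With shared requests, an agent's price is correlated with its value through rival models that are as complex as its own. The honest model must therefore pass tests from its own level.

\begin{lemma}\label{lem:shared}
Let requests be shared, and fix the exploration data and an agent $i$. Given a fresh request $w$, draw $B^l\sim f_i^l(w)$ independently for each $l$, and let $\sigma_i^l=(\E(B^{l+1}-B^l)^2)^{1/2}$. Then
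\[
\sum_{l=0}^{L-1}(\sigma_i^l)^2\le1+2\sum_{l=0}^{L-1}(\beta_i^l+\tau_i^{l+1}).
\]
Moreover, let $l<L$ and draw bids $b_j\sim h_j(w)$ independently, where $h_j\in\cR_j^l\cup\cF$. The choice $b_i=B^l$ is allowed. Then $|\E[(\mu_i(w)-B^l)\,x_i(b)]|\le\sigma_i^l+\tau_i^{l+1}$.
\end{lemma}

\begin{proof}[Proof sketch]
The second moment of the bid rises by about $(\sigma_i^l)^2$ from level $l$ to level $l+1$, and it never exceeds one. Level $l+1$ passes the tests built from level $l$, so level $l$ passes them up to an additional $\sigma_i^l$.
\end{proof}

\subsection{The logarithmic rate is unavoidable}

For the lower bounds, let $\cW=\{0,1\}^D$ with $D\ge k$. Let $\cF_D$ be the class of $G$-valued functions that depend on at most one coordinate. These are affine functions, and $d=O(\log(DH))$.

\begin{theorem}\label{thm:lower}
Consider any local mechanism for $n\ge1$ agents with independent requests and reference class $\cF_D$. Suppose that its welfare regret is at most $H/16$ whenever all $\mu_i$ lie in $\cF_D$. Then on some instance the gain from lying is at least
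\[
\frac{H}{37\lceil\log_2(16H)\rceil}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Let the agent's mean value be a random function of the first $j$ coordinates. Suppose that requests with $w_j=1$ are too costly to serve. The agent can rate every request as though $w_j$ were $0$, and it then looks like a random function of $j-1$ coordinates. The same is true with $0$ and $1$ exchanged. The bids do not depend on the costs, so both comparisons constrain the same learner. Its performance on $j$ coordinates is therefore within a constant times the gain from lying of its performance on $j-1$ coordinates. It performs well at $j=0$. At $j=k$ it can do little better than guess.
\end{proof}

\textbf{Remarks:} For independent requests, Theorems \ref{thm:upper} and \ref{thm:lower} determine the optimal gain among low-regret local mechanisms up to a factor $O(\log\log H)$. For fixed $n$, per-period gain and regret $\epsilon$ are attainable once $H\ge d\,(1/\epsilon)^{O(1/\epsilon)}$, and in the worst case they require $H\ge2^{\Omega(1/\epsilon)}$. Some condition like $D\ge k$ is needed, because on a much smaller cube the learner can tabulate all values. The condition is mild. The experiment in \cite{rk} uses $30$ features and $H=5000$, for which $k=17$.

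The same argument shows that truthfulness forces the learner to solve a problem believed to be computationally hard.

\begin{corollary}\label{cor:parity}
Suppose that a mechanism as in Theorem \ref{thm:lower} has gain from lying at most $\epsilon H$ on every instance. Let $g$ be a parity of at most $1/(64\epsilon)$ of the $D$ coordinates, multiplied by a uniform sign. Given fewer than $H$ uniform examples labeled by $g$, each label flipped independently with probability $1/4$, one run of the mechanism's learner predicts $g$ at a fresh uniform point with probability at least $5/8$.
\end{corollary}

The known algorithms for noisy parities of constant size $s$ take time $D^{\Omega(s)}$ \cite{valiant}. A polynomial-time local mechanism with small regret and gain $o(H)$ at $H=\mathrm{poly}(D)$ would handle every constant $s$ within one fixed polynomial time bound.

\subsection{Zero costs and other payment rules}

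One might hope to escape Theorem \ref{thm:lower} by telling the learner the costs, or by using history-dependent payments as in \cite{nsv}. With shared requests, neither change restores a polynomial rate, because a rival's bid can play the role of the cost.

Call a local mechanism \emph{$\varepsilon$-accurate} if $\E\sum_{t:e_t=0}|b_{it}-\phi(w_{it})|\le\varepsilon H$ whenever requests are uniform and agent $i$ is truthful with $u_{it}=\phi(w_{it})$ for some $\phi\in\cF_D$. This condition concerns well-specified agents only. Algorithm \ref{alg:main} is $36\delta$-accurate.

\begin{theorem}\label{thm:robust}
There are absolute constants $c_0>0$ and $H_0$ such that the following holds for $H\ge H_0$. Consider two agents with shared requests, zero costs and reference class $\cF_D$. Take any $(c_0/k^2)$-accurate local mechanism with at most $H/2$ exploration periods in expectation.
\begin{enumerate}
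\item On some instance the gain from lying is at least $c_0H/k$.
\item Keep the allocation rule, and replace the payments by any integrable functions of the entire history. Then on some instance the gain from lying is at least $c_0H/k^2$ or the welfare regret is at least $c_0H/k$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The rival has value $1$ on half of the cube and a random constant value on the other half. The randomness makes small errors in its bids harmless. For the second part, a discrete form of Myerson's envelope argument \cite{myerson} with $O(k)$ steps expresses utility differences through allocations alone. We apply the induction of Theorem \ref{thm:lower} to that expression.
\end{proof}

\subsection{Comparison with pooled feedback}

The slow rate is caused by locality. To show this, we record what the standard maximal-in-range construction \cite{nr} gives in our model.

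\begin{proposition}\label{prop:pool}
Suppose $2n\delta\le1$. In both cases of Assumption \ref{ass:regimes}, there is a mechanism, which is not local, with gain from lying at most $4\sqrt n\,\delta H$ and welfare regret at most $8n^{3/2}\delta H$. A truthful agent has expected utility at least $-2\sqrt n\,\delta H$.
\end{proposition}

Here $\delta H=d^{1/3}H^{2/3}$. This mechanism chooses all agents' models jointly, for one particular market, and uses flat transfers. Its models need not estimate anyone's value.

\section{Limitations and future work}

Our lower bounds need the price to depend on the agent's request, through either a production cost or a rival. For i.i.d.\ independent requests with zero costs, Theorem \ref{thm:upper} applies, but we do not know whether a local mechanism can attain a polynomial rate. The lower bounds also do not cover learners that see prices, for example by training on reports made against the price paid, which \cite{rk} permits. The deviations we use require agents to know their own value functions, as the usual worst-case definition of truthfulness allows.

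A factor $\log\log H$ remains for independent requests. For shared requests, the correct power of $\log H$ lies between $1/2$ and $1$. Algorithm \ref{alg:main} enumerates the reachable sets and takes exponential time. Corollary \ref{cor:parity} is evidence against a polynomial-time version, though it leaves room for a large improvement. Finally, we assume that periods are i.i.d.\ and that agents manipulate only their reports, not their requests.

\section{Conclusions and societal impact}

An auction without bids can be asymptotically truthful even when the users' values cannot be learned. If each value model is trained separately from the market, however, the incentive to lie decays only logarithmically in the worst case. This matters to users, because those who understand the learner can do better than those who answer honestly. It also matters to anyone who reuses the feedback as training data. Accuracy on well-specified test cases does not show that a deployed system rewards honest answers.

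\appendix

\section{Summary of notation}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$w_{it},\ u_{it},\ \mu_i,\ \kappa_i$ & request, value, mean value function, production cost\\
$k,\ q,\ G$ & $\lceil\log_2(16H)\rceil$, $2^k$, grid of spacing $1/q$\\
$\cF,\ d,\ \delta,\ \rho_i$ & reference class, $\ln|\cF|$, $(d/H)^{1/3}$, misspecification\\
$e_t$ & agent explored in period $t$, or $0$ for an auction\\
$b_i,\ x_i(b),\ p_i$ & bid, allocation and price in the auction\\
$L,\ R,\ m_l,\ \ell_i$ & top level, growth ratio, block length, deployed level\\
$f_i^l,\ \cR_i^l$ & truthful model and reachable set at level $l$\\
$\cB,\ \cT_i^l$ & base tests and audit tests\\
$\beta_i^l,\ \tau_i^l$ & errors of $f_i^l$ on $\cB$ and on $\cT_i^l$\\
\bottomrule
\end{tabular}
\end{center}

\section{Omitted proofs}\label{app:proofs}

We use the following standard consequence of Hoeffding's lemma. Take $K$ martingales of length $m$ that start at zero, such that each increment lies in an interval of length $2$ determined by the past. Then the expected maximum of their final values is at most $\sqrt{2m\ln K}$.

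\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Let $\Lambda_a=\ln(4|\cT_a|)>1$ and $\eta_a=\frac12\min(1,\sqrt{\Lambda_a/m})$. Keep a weight for each pair $(a,T)$, where $T$ runs over the members of $\cT_a$ and their negatives. Its initial value is $1/(4|\cT_a|)$, so the weights sum to one. Process the pairs $(w_s,r_s)$ in order. At step $s$, let $\bar T_s$ be the weighted average of the functions $\eta_aT$. Define a model $f_s$ at each $w$ as follows.
\begin{itemize}
\item If $\bar T_s(w,0)\le0$, bid $0$.
\item Otherwise, if $\bar T_s(w,1)\ge0$, bid $1$.
\item Otherwise, take the least $b\in G$ with $\bar T_s(w,b)>0\ge\bar T_s(w,b+1/q)$. Randomize between $b$ and $b+1/q$ so that $\bar T_s(w,B)$ has mean zero.
\end{itemize}
In each case $\E_{B\sim f_s(w)}[\bar T_s(w,B)(r-B)]\le1/q$ for both values of $r$. In the third case this holds because the expectation equals $\E[\bar T_s(w,B)(b-B)]$.

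Let $z_s(T)=\E_{B\sim f_s(w_s)}[T(w_s,B)(r_s-B)]\in[-1,1]$, and multiply the weight of $(a,T)$ by $1+\eta_az_s(T)$. The total weight grows by a factor of at most $1+1/q$ per step, so it ends at most $e$. The output $f$ is the uniform mixture of $f_1,\dots,f_m$.

Fix $a$. If $\Lambda_a>m$ the claim is trivial, so assume $\Lambda_a\le m$. Every final weight is at most $e$, and $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$. Hence for each signed test $T$,
\[
\sum_sz_s(T)\le\frac{\Lambda_a+1}{\eta_a}+\eta_am\le4.5\sqrt{\Lambda_am}.
\]
The model $f_s$ depends only on the earlier pairs. The conditional means of the $z_s(T)$ given those pairs therefore sum to $m\,\E_{w,B\sim f(w)}[T(w,B)(\mu(w)-B)]$. This sum differs from $\sum_sz_s(T)$ by a martingale. The expected maximum of these $2|\cT_a|$ martingales is at most $\sqrt{2m\Lambda_a}$. Since $4.5+\sqrt2<6$, the lemma follows.
\end{proof}

We next record a fact about independent requests. If all bids lie in $G$, then
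\begin{equation}\label{eq:threshold}
x_i(b)=\I\big(b_i>\kappa_i(w_i)+\gamma\big),\qquad
\gamma=\max\Big(0,\ \max_{j<i}s_j,\ \max_{j>i}s_j-\tfrac1q\Big)\in G.
\end{equation}
Fix the exploration data and the rivals' models. Then $\gamma$ is independent of $w_i$ and of agent $i$'s bid. Let $B\sim f_i^l(w_i)$ and $B'\sim h(w_i)$ be independent given $w_i$. Conditioning on $\gamma$ turns \eqref{eq:threshold} into one of our tests, which gives
\begin{equation}\label{eq:pass}
\begin{aligned}
|\E[(\mu_i(w_i)-B)\,x_i(B,b_{-i})]|&\le\beta_i^l,\\
|\E[(\mu_i(w_i)-B)\,x_i(B',b_{-i})]|&\le
\begin{cases}\beta_i^l&\text{if }h\in\cF,\\ \tau_i^l&\text{if }h\in\cR_i^{l-1}.\end{cases}
\end{aligned}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:indep}]
Let $h\in\cR_i^{l-1}$, $X=x_i(B,b_{-i})$ and $X'=x_i(B',b_{-i})$. The price $p_i$ does not depend on agent $i$'s bid. By \eqref{eq:pass} and \eqref{eq:ic},
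\begin{equation}\label{eq:split}
U(h)-U(f_i^l)=\E[(\mu_i-B)(X'-X)]+\E[(B-p_i)(X'-X)]
\end{equation}
is at most $\tau_i^l+\beta_i^l$. Put $O_l=\max_{h\in\cR_i^l}U(h)$. Then $O_l-U(f_i^l)\le O_l-O_{l-1}+\tau_i^l+\beta_i^l$. A winner pays at most its bid, so $|U|\le1$ and $O_L-O_0\le2$. Summing over $l$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shared}]
Expanding the square gives
\[
(\sigma_i^l)^2=\E(B^{l+1})^2-\E(B^l)^2+2\E[B^l(B^l-\mu_i)]+2\E[B^l(\mu_i-B^{l+1})].
\]
The third term is at most $2\beta_i^l$, by the base test $b$. In the fourth term, conditional independence lets us replace $B^l$ by its mean given $w$. That mean belongs to $\cT_i^{l+1}$, because $f_i^l\in\cR_i^l$. So the fourth term is at most $2\tau_i^{l+1}$. Summing over $l$ proves the first claim.

For the second claim, draw $B^{l+1}$ independently of $(B^l,b)$ given $w$, and write
\[
\E[(\mu_i-B^l)x_i(b)]=\E[(\mu_i-B^{l+1})x_i(b)]+\E[(B^{l+1}-B^l)x_i(b)].
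\]
In the first term we may replace $x_i(b)$ by its mean given $w$, which belongs to $\cT_i^{l+1}$. The second term is at most $\sigma_i^l$ in absolute value, by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Parameters.} We have $R\ge4$ and $R^L\ge16$. The hypothesis gives $\delta\le1/96$ and $12\delta\le2/R^L\le1/L$. Also $|\cF|\ge|G|\ge17$, $m_0\le2\delta H$ and $d\le\delta^2m_0$. Exploration lasts at most $\frac43nm_0R^L\le3nR^L\delta H\le H/2$ periods. Each such period adds at most $2$ to either regret, for a total of at most $6nR^L\delta H$.

\emph{Test errors.} Since $|\cB|\le2|\cF|^3$, we have $\ln(4|\cB|)\le4d$. Let $l\ge1$. For independent requests, $|\cT_i^l|\le2^{m_{l-1}}|\cF|^2$. For shared requests, $|\cT_i^l|\le2\cdot2^{nm_{l-1}}|\cF|^{2n}$. Since $m_{l-1}\ln2+3d\le m_{l-1}$, in both cases $\ln(4|\cT_i^l|)\le m_l/L^2$. The family $\cT_i^l$ is determined by the requests in lower blocks, so it is independent of agent $i$'s block $l$. Lemma \ref{lem:fit} gives
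\begin{equation}\label{eq:errors}
\E\beta_i^l\le12\delta\quad(l\ge0),\qquad\E\tau_i^l\le6/L\quad(l\ge1).
\end{equation}

During exploration, reports are private, the schedule is fixed, prices are zero, and the levels have not been drawn. The rivals' reports and models therefore depend neither on agent $i$'s reports nor on the levels, whatever strategies the rivals use. Agent $i$'s expected utility from exploration does not depend on its reports, and it is at least $m_L\E u_{i1}\ge R^L\delta H\,\E u_{i1}$.

\emph{Part 1.} Condition on the exploration data and on the rivals' reports and levels. The level $\ell_i$ is still uniform, and any strategy yields a level-$l$ model in $\cR_i^l$. By Lemma \ref{lem:indep} and \eqref{eq:errors}, the expected gain per auction is at most $2/L+12\delta+6/L\le9/L$.

By \eqref{eq:ic} and \eqref{eq:pass}, a truthful agent's utility per auction is at least $\E[(\mu_i-b_i)x_i(b)]\ge-\beta_i^{\ell_i}$. Taking expectations and adding the utility from exploration gives the utility bound.

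For welfare, let $b$ be the vector of truthful bids, and let $b'=(g_i(w_i))_i$ for some $g\in\cF^n$. By \eqref{eq:eff},
\begin{equation}\label{eq:welfare}
\sum_i\E\big[(\mu_i-\kappa_i)(x_i(b')-x_i(b))\big]\le\sum_i\E\big[(\mu_i-b_i)(x_i(b')-x_i(b))\big].
\end{equation}
Apply \eqref{eq:pass} once with the rival models $g_{-i}$ and once with the deployed rival models. The right side is at most $2\sum_i\beta_i^{\ell_i}$. So the welfare regret is at most $6nR^L\delta H+24n\delta H\le Q$.

\emph{Part 2.} Let $\ell$ be the common level, and put $\zeta_i=\sigma_i^\ell+\tau_i^{\ell+1}$. By Lemma \ref{lem:shared} and \eqref{eq:errors}, $\E\sum_l(\sigma_i^l)^2\le15$. Jensen's inequality and $L\ge2$ give
\[
\E\zeta_i\le\sqrt{15/L}+6/L\le9/\sqrt L.
\]
Under any reports, agent $j$'s deployed model lies in $\cR_j^\ell$, so the second claim of Lemma \ref{lem:shared} applies. The identity \eqref{eq:split} holds here too, with $l=\ell$ and $h$ the model obtained by lying. Its first term is at most $2\zeta_i$, and its second is nonpositive by \eqref{eq:ic}. Similarly, the truthful utility per auction is at least $-\zeta_i$, and the right side of \eqref{eq:welfare} is at most $2\sum_i\zeta_i$. Taking expectations proves Part 2.

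\emph{Part 3.} Let $g\in\cF$ attain $\rho_i$, let $B\sim f_i^l(w)$, and put $S=2\,\I(B>g(w))-1$. Both $\I(b>g(w))$ and the constant $1$ are base tests, so
\[
\E|B-g|=\E[S(B-\mu_i)]+\E[S(\mu_i-g)]\le3\beta_i^l+\rho_i.
\]
The triangle inequality and \eqref{eq:errors} give the bound on the bids. The net revenue of an auction is the second largest of $s_1,\dots,s_n,0,0$, which is $1$-Lipschitz in each bid. The revenue regret is therefore at most
\[
6nR^L\delta H+H\sum_i(36\delta+2\rho_i)\le Q+2H\sum_i\rho_i.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:parity}}

In all the lower bounds, agent 1 has uniform requests on $\{0,1\}^D$. We write $w_t$ for its request and $b_t$ for its bid. A \emph{half-cube} is a set obtained by fixing one coordinate. A \emph{chain} is a sequence $\cG_0,\dots,\cG_s$ of distributions on functions $g:\cW\to\{\pm1\}$ with two properties.
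\begin{itemize}
\item $\cG_0$ is uniform on the two constant functions.
\item For each $j\ge1$ there is a coordinate such that freezing it, at either value, turns $g\sim\cG_j$ into a function with law $\cG_{j-1}$.
\end{itemize}

\begin{lemma}\label{lem:hybrid}
Let $J_A(g)$ be a real number for each $A\subseteq\cW$ and each $g$, additive over disjoint sets $A$. Suppose that $J_A(g)\ge J_A(g')-\lambda$ whenever $A$ is a half-cube and $g=g'$ on $A$. For a chain, put $V_j=\E_{g\sim\cG_j}J_\cW(g)$. Then $V_0-V_s\le2s\lambda$.
\end{lemma}

\begin{proof}
Let $A_0,A_1$ be the half-cubes of the coordinate used at step $j$. Let $g^a$ be $g$ with that coordinate frozen at $a$. Then $g=g^a$ on $A_a$, so
\[
J_\cW(g)\ge J_{A_0}(g^0)+J_{A_1}(g^1)-2\lambda.
\]
Both $g^0$ and $g^1$ have law $\cG_{j-1}$. Taking expectations gives $V_j\ge V_{j-1}-2\lambda$.
\end{proof}

In the \emph{standard chain}, $\cG_j$ is uniform on the functions of the first $j$ coordinates, for $0\le j\le k$. Call period $t$ a \emph{repeat} if $w_t$ agrees with an earlier request of agent 1 on the first $k$ coordinates. The expected number of repeats is at most $H^2/(2q)\le H/32$. Suppose that $g\sim\cG_k$ and that each report depends on $g$ only through its value at the current request. Then in a period that is not a repeat, $g(w_t)$ is a uniform sign conditionally on the seed, the requests and all earlier reports. In particular, it is uniform conditionally on $(e_t,b_t)$.

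\begin{proof}[Proof of Theorem \ref{thm:lower}]
Give every other agent a fixed request, value $0$ and cost $1$. These agents never win an auction or affect a price. Agent 1 has \emph{type} $g$ if its value is Bernoulli with mean $\frac12+\frac14g(w_t)$. Its truthful report then equals its value almost surely. With bids generated by truthful reports of type $g$, define
\[
J_A(g)=\E\sum_t\I\big(e_t=0,\ w_t\in A,\ b_t>\tfrac12\big)\,g(w_t).
\]
By locality, this quantity does not depend on the costs.

For a half-cube $A$, let agent 1's cost be $\frac12$ on $A$ and $1$ elsewhere. This cost lies in $\cF_D$. The agent wins an auction exactly when $w_t\in A$ and $b_t>\frac12$, and it then pays $\frac12$. So the truthful utility of type $g$ from auctions is $J_A(g)/4$. The agent can instead report independent Bernoulli bits with means $\frac12+\frac14g'(w_t)$. The seed, requests and bids then have the same joint law as for a truthful type $g'$. If $g'=g$ on $A$, this earns $J_A(g')/4$ from auctions. Utility from exploration is unchanged. Hence Lemma \ref{lem:hybrid} applies with $\lambda=4\Gamma$, where $\Gamma$ is the largest gain from lying over these finitely many instances.

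Now give agent 1 the constant cost $\frac12$ and one of the two constant types. These instances are well specified. Let $E$ be agent 1's expected number of exploration periods, and let $X_\pm$ be its expected number of auction wins under the type $\pm1$. Then $V_0=(X_+-X_-)/2$. The two welfare regrets are at least $(H-E-X_+)/4$ and $(E+X_-)/4$. Their sum is at most $H/8$, so $V_0\ge H/4$.

In the standard chain only repeats contribute to $V_k$, so $V_k\le H/32$. Lemma \ref{lem:hybrid} gives $8k\Gamma\ge7H/32$, and therefore $\Gamma\ge H/(37k)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:parity}]
Let the parity have $s$ coordinates. Let $\cG_j$ be the law of the parity of the first $j$ of them, multiplied by a uniform sign. This is a chain, so the preceding proof gives $V_s\ge H/4-8s\epsilon H\ge H/8$. Truthful reports of type $g$ are the labels of $g$ with noise rate $1/4$. Choose $t\in[H]$ uniformly. Simulate the first $t-1$ periods using the examples, and present the fresh point as $w_t$. Predict $+1$ if $e_t=0$ and $b_t>\frac12$, and predict $-1$ otherwise. Since $\E g(w_t)=0$, the prediction has correlation $2V_s/H\ge1/4$ with $g(w_t)$. It is therefore correct with probability at least $5/8$.
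\end{proof}

\subsection{Proof of Theorem \ref{thm:robust}}

We take $c_0<1$ small and then $H_0$ large. Put $\varepsilon=c_0/k^2$. Let $N\ge H/2$ be the expected number of auctions, and let $\Gamma$ be the supremum over instances of the gain from lying. Suppose that the relevant conclusion fails. In Part 1 this gives $\Gamma\le c_0H/k$. In Part 2 it gives $\Gamma\le c_0H/k^2$ and welfare regret at most $c_0H/k$ on every instance.

Here a \emph{type} of agent 1 is a function $v:\cW\to[0,\frac12]$, and its value is $v(w_t)$. Any type can imitate $v'$ by always reporting $\I(v'(w_t)\ge c)$. Agent 2 is truthful, and we write $\pi_t$ for its bid. By locality, the joint law of the seed, the requests and agent 1's bids does not depend on agent 2's values. All sums and counts below run over auction periods.

\emph{Step 1: agent 1 rarely bids above $7/8$.} Let agent 2 have constant value $\frac34$. By accuracy, the expected number of periods with $|\pi_t-\frac34|\ge\frac18$ is at most $8\varepsilon H$. Let $Y$ be the expected number of wins of a truthful type $v$.

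In Part 1, a win outside those periods has utility at most $-\frac18$, and every win has utility at most $\frac12$. The truthful utility from auctions is thus at most $-Y/8+5\varepsilon H$. Imitating the constant type $0$ earns at least $-\varepsilon H$, because payments are at most bids. Hence $Y\le8\Gamma+48\varepsilon H$. In Part 2, always serving agent 2 is a benchmark policy, so the welfare regret is at least $Y/4$ and $Y\le4c_0H/k$.

A bid above $\frac78$ wins unless $\pi_t\ge\frac78$. In both parts, therefore, every type satisfies
\begin{equation}\label{eq:high}
\E\,\#\{t:b_t>\tfrac78\}\le8c_0H/k+56\varepsilon H.
\end{equation}
By locality, \eqref{eq:high} holds whatever agent 2's values are.

\emph{Step 2: the rival acts as a cost.} Draw $p$ uniformly from $G\cap[\frac18,\frac38]$. Its mean is $\frac14$, and an interval of length $z$ contains $p$ with probability at most $4z+4/q$. For a half-cube $A$, let agent 2's value be $p$ on $A$ and $1$ elsewhere. This function lies in $\cF_D$. From now on, expectations include the draw of $p$. The incentive inequalities hold for each $p$, so they hold on average.

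Let $y_t$ indicate that agent 1 wins, and put $\bar y_t=\I(w_t\in A,\ b_t>p)$. We claim that when agent 1 reports according to any type,
\begin{equation}\label{eq:mismatch}
\E\sum_t|y_t-\bar y_t|\le\xi:=82\sqrt{c_0}\,H/k.
\end{equation}
On $A$, a mismatch requires $|\pi_t-p|\ge\sqrt\varepsilon$ or $|b_t-p|\le\sqrt\varepsilon$. By accuracy, the first event occurs at most $\sqrt\varepsilon H$ times in expectation. Since $b_t$ is independent of $p$, the second occurs at most $8\sqrt\varepsilon H+\frac14$ times in expectation. Off $A$, a mismatch requires $b_t>\frac78$ or $\pi_t\le\frac78$. The first of these is bounded by \eqref{eq:high}, and the second occurs at most $8\varepsilon H$ times in expectation. The total is at most $9\sqrt\varepsilon H+\frac14+8c_0H/k+64\varepsilon H$, which is at most $\xi$ for $H\ge H_0$.

\emph{Step 3: second-price payments.} For $g:\cW\to\{\pm1\}$, let $v_g=(1+g)/4$. With bids generated by the truthful type $v_g$, define
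\[
J_A(g)=\E\sum_t\I(w_t\in A,\ b_t>p)\,\big(v_g(w_t)-p\big).
\]
Suppose that $g=g'$ on a half-cube $A$, and that $v_g$ imitates $v_{g'}$. By \eqref{eq:mismatch} and the accuracy of $\pi_t$, its utility from auctions is within $\xi+\varepsilon H\le2\xi$ of $J_A(g')$. This includes the truthful case $g'=g$. So Lemma \ref{lem:hybrid} applies with $\lambda=\Gamma+4\xi$.

Use the standard chain. For the constant types $\frac12$ and $0$, the bid falls on the wrong side of $p$ at most $8\varepsilon H$ times in expectation, and each occurrence costs at most $\frac38$. Thus $V_0\ge N/8-3\varepsilon H$. For $g\sim\cG_k$, a period that is not a repeat contributes at most $\E(\frac14-p)_+\le\frac1{16}$, and a repeat contributes at most $\frac38$. Thus $V_k\le N/16+3H/256$. For small $c_0$ we obtain
\[
\frac H{64}\le V_0-V_k\le2k(\Gamma+4\xi)\le\big(2c_0+656\sqrt{c_0}\big)H,
\]
which is a contradiction. This proves Part 1.

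\emph{Step 4: arbitrary payments.} Let $M$ be the power of two in $[512k,1024k)$. For $H\ge H_0$, $4M$ divides $q$. For $l=0,\dots,M$, let $v_{g,l}=(1+lg/M)/4$. With bids generated by this truthful type, define
\[
a_A(g,l)=\frac14\,\E\sum_t\I(w_t\in A,\ b_t>p)\,g(w_t),\qquad
J_A(g)=\frac1M\sum_{l=1}^Ma_A(g,l).
\]
For a half-cube $A$, let $W_A(v)$ be the expected value that the truthful type $v$ receives in auctions against the rival of Step 2, minus all its expected payments. Imitating $v'$ reproduces the allocations and payments of $v'$. Therefore
\begin{equation}\label{eq:envelope}
W_A(v)\ge W_A(v')+\E\sum_ty_t\,\big(v(w_t)-v'(w_t)\big)-\Gamma,
\end{equation}
where $y_t$ is the allocation under the reports of $v'$. Apply this to $v_{g,l}$ and $v_{g,l-1}$ in both orders, and use \eqref{eq:mismatch}:
\[
\frac{a_A(g,l-1)}M-\frac\xi{4M}-\Gamma\le W_A(v_{g,l})-W_A(v_{g,l-1})\le\frac{a_A(g,l)}M+\frac\xi{4M}+\Gamma.
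\]
The type $v_{g,0}$ is the constant $\frac14$ for every $g$, and $|a_A|\le H/4$. Summing over $l$ gives
\[
\big|W_A(v_{g,M})-W_A(\tfrac14)-J_A(g)\big|\le\frac H{2M}+M\Gamma+\frac\xi4.
\]
If $g=g'$ on $A$, then $v_{g,M}-v_{g',M}$ vanishes on $A$ and is at most $\frac12$ in absolute value. By \eqref{eq:envelope} and \eqref{eq:mismatch}, $W_A(v_{g,M})\ge W_A(v_{g',M})-\xi/2-\Gamma$. So Lemma \ref{lem:hybrid} applies with $\lambda=H/M+3M\Gamma+\xi$.

In the standard chain only repeats contribute to $V_k$, so $V_k\le H/128$. To bound $V_0$, let $F(b)=\Pr[p<b]$. This function is nondecreasing and satisfies $|F(b)-F(b')|\le4|b-b'|+4/q$. The constant types $(1\pm l/M)/4$ lie in $\cF_D$. By accuracy, their expected numbers of periods with $b_t>p$ are within $4\varepsilon H+\frac14$ of $N\,F((1\pm l/M)/4)$. The difference $F((1+l/M)/4)-F((1-l/M)/4)$ is nonnegative, and it equals $1$ for $l>M/2$. Hence
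\[
V_0\ge\frac18\Big(\frac N2-8\varepsilon H-\frac12\Big)\ge\frac H{32}-\varepsilon H-\frac1{16}.
\]
For small $c_0$ and $H\ge H_0$ we obtain
\[
\frac H{64}\le V_0-V_k\le2k\Big(\frac HM+3M\Gamma+\xi\Big)\le\Big(\frac1{256}+6144c_0+164\sqrt{c_0}\Big)H,
\]
which is a contradiction. This proves Part 2. \qed

\subsection{Proof of Proposition \ref{prop:pool}}

Explore each agent for $m_0=\lceil\delta H\rceil$ periods. For $g\in\cF^n$, let $x_{it}^g$ indicate that $i$ would win in period $t$ under the bids $g_j(w_{jt})$. Put $v_i(g)=\E[(u_{it}-\kappa_i(w_{it}))x_{it}^g]$. Let $\hat v_i(g)$ be the average of $(r_{it}-\kappa_i(w_{it}))x_{it}^g$ over agent $i$'s exploration periods.

After exploration, allocate according to a maximizer $\hat g$ of $\sum_i\hat v_i$. In each remaining period, agent $i$ pays its production cost if it is served. It also pays the flat amount
\[
h_i-\sum_{j\ne i}\hat v_j(\hat g),\qquad\text{where}\quad h_i=\max_{g:\,g_i=0}\ \sum_{j\ne i}\hat v_j(g).
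\]
The quantity $h_i$ does not depend on agent $i$'s reports.

From now on let $\hat v_i$ denote the estimate from truthful reports, and put $\xi_i=\max_g|\hat v_i(g)-v_i(g)|$. The maximal inequality gives
\[
\E\xi_i\le\sqrt{2\ln(2|\cF|^n)/m_0}\le2\sqrt n\,\delta.
\]
Let $S=\max_g\sum_j\hat v_j(g)$. Agent $i$'s utility in each remaining period is $v_i(\hat g)+\sum_{j\ne i}\hat v_j(\hat g)-h_i$. This is at most $S-h_i+\xi_i$ under any reports of $i$, and at least $S-h_i-\xi_i$ under truthful reports. Moreover $S\ge h_i$, because an agent who bids $0$ is never served. This proves the bounds on gain and utility. Finally, the welfare regret is at most $2nm_0+2H\sum_i\E\xi_i\le8n^{3/2}\delta H$. \qed

\end{document}
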